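\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}

\title{\bfseries A Random Walk Proof That Sampled SGD Forgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A training example can become harder to detect as a model goes on learning from other data. Jagielski et al.\ proved this for stochastic gradient descent on Gaussian mean estimation: $k$ steps after training on either $v$ or $-v$, the two possible models have R\'enyi divergence of order $\alpha$ at most $\frac{2\alpha}{k}v^\top\Sigma^{-1}v$. We give a simpler proof of the same bound, with the same constant and range of learning rates. After rescaling, the two training runs are random walks that start $2v$ apart, and every step adds at least the covariance of one sample. The bound follows by counting steps. No series is summed, nothing is optimized, and no composition theorem is used. The argument extends to arbitrary pairs of examples and to varying learning rates.
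\end{abstract}

\section{Introduction}

Trained models can reveal which examples they were trained on, but an example's risk need not stay constant during training. Jagielski et al.~\cite{jagielski} observed in image, speech, and language models that privacy attacks weaken as time passes since an example was last used. They call this \emph{forgetting}, and propose the randomness of later training data as a cause. Their main theorem confirms this for stochastic gradient descent (SGD) on Gaussian mean estimation, with a bound that decays as $1/k$ after $k$ steps and does not depend on the learning rate.

In this paper, we give a short reason why the learning rate drops out. An SGD step both shrinks the trace of an old example and adds new noise. The original proof tracks the two effects separately, and then uses calculus to maximize their ratio over the learning rate. We change units at each step so that the trace of the old example stays fixed. Only the noise is left to track, and in these units \emph{every later sample has weight at least one}. Hence $k$ samples supply at least $k$ units of variance, which gives the theorem.

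The complete proof is in Section~\ref{ssec:proof}. Beyond the rule for adding independent Gaussians, it uses two textbook facts about R\'enyi divergence, both verified in Appendix~\ref{app:facts}.

\section{Background and Related Work}

\subsection{Measuring Privacy with R\'enyi Divergence}

R\'enyi divergence limits how well any attack can tell two random models apart, and underlies R\'enyi differential privacy~\cite{mironov}.

\begin{definition}
For random vectors $X,Y$ with positive densities $p,q$ on $\mathbb{R}^d$, and $0<\alpha<\infty$, set\footnote{Orders $0$ and $\infty$ are defined by limits. Our bounds pass to these limits, with the convention $\infty\cdot 0=0$.}
\[
D_\alpha(X\,\|\,Y)=\frac{1}{\alpha-1}\log\int p^\alpha q^{1-\alpha}\quad(\alpha\neq1),
\qquad
D_1(X\,\|\,Y)=\int p\log\frac pq .
\]
\end{definition}

We need two standard facts~\cite{vanerven}. The divergence is unchanged when $X$ and $Y$ are multiplied by the same positive constant. For Gaussians with a common positive definite covariance $C$, it is
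\begin{equation}\label{eq:gauss}
D_\alpha\big(\mathcal{N}(a,C)\,\|\,\mathcal{N}(b,C)\big)=\tfrac{\alpha}{2}\,(a-b)^\top C^{-1}(a-b).
\end{equation}

\subsection{Related Work on Proving Forgetting}
\label{ssec:related}

We know of two existing routes to the theorem.

\paragraph{Direct Computation}
The closest argument to ours is the original one~\cite[Theorem~1]{jagielski}. It unrolls SGD with learning rate $\eta$, sums geometric series for the mean and covariance of the final model, and applies~\eqref{eq:gauss}. This leaves the task of bounding
\[
f(\eta)=\frac{\eta(1-\eta)(1-2\eta)^{2k}}{1-(1-2\eta)^{2k}}.
\]
The authors state that $f'<0$ on $(0,1/2)$, omitting the calculation, and evaluate the limit at $0$ by L'H\^opital's rule. The same exact divergence is computed for the discretized Ornstein--Uhlenbeck process by Altschuler and Chewi~\cite[Appendix~A.3]{chewi}, following Altschuler and Talwar~\cite{talwar}. Like these works, we use that the final model is Gaussian and apply~\eqref{eq:gauss}. Our proof removes both geometric series, the derivative, and the limit.

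\paragraph{Amplification by Iteration}
Feldman et al.~\cite{feldman} prove a $1/k$ bound for any iteration that alternates $1$-Lipschitz maps with isotropic Gaussian noise. If one whitens the data and treats its randomness as the noise, their result yields the theorem for $\alpha\geq1$. Its proof introduces a shifted divergence and runs an induction on two lemmas about it. Later work recasts and sharpens this method through couplings~\cite{balle} and auxiliary interpolating processes~\cite{chewi,bok}. In particular, \cite[Theorem~3.2]{chewi} covers all $\alpha>0$, using a shifted composition rule and an optimization over the shifts. These tools handle nonlinear updates, which ours does not. For mean estimation, we need none of them, nor the data processing inequality.

\paragraph{Rescaling}
The change of variables we use is classical. It is the summation factor for a linear recurrence~\cite[Section~2.2]{concrete}, and the discrete counterpart of Doob's representation of the Ornstein--Uhlenbeck process through Brownian motion~\cite{doob}. Our contribution is the observation that it reduces the forgetting theorem to counting steps.

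\section{Understanding Forgetting as a Random Walk}

We first state the theorem, then prove it, and finally show what else can be read off from the proof.

\subsection{Fresh Samples Hide an Injected Example}

The setting is that of~\cite{jagielski}. A learner estimates the mean of $\mathcal{N}(\mu,\Sigma)$ on $\mathbb{R}^d$, where $\Sigma$ is positive definite, by running SGD on the loss $\|\theta-x\|_2^2$. Two runs share a fixed initialization $\theta_0$. One takes its first step on an arbitrary example $v\in\mathbb{R}^d$ and the other on $-v$. Both then train on independent samples $x_i^\pm\sim\mathcal{N}(\mu,\Sigma)$:
\begin{equation}\label{eq:sgd}
\theta_0^\pm=(1-2\eta)\,\theta_0\pm2\eta v,
\qquad
\theta_i^\pm=(1-2\eta)\,\theta_{i-1}^\pm+2\eta\,x_i^\pm\quad(i=1,\dots,k).
\end{equation}
The adversary sees the final model and tries to decide which run produced it.

\begin{theorem}[Jagielski et al.~\cite{jagielski}]\label{thm:main}
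For every $0<\eta<1/2$, $k\geq1$, and $\alpha>0$,
\[
D_\alpha(\theta_k^+\,\|\,\theta_k^-)\leq\frac{2\alpha}{k}\,v^\top\Sigma^{-1}v .
\]
\end{theorem}

Thus every example is eventually hidden, and the bound asks for more steps when $v$ is large relative to the spread of the data. Replacing $v$ by $-v$ gives the same bound with the runs exchanged.

\subsection{Rescaled SGD Is a Random Walk}
\label{ssec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=1-2\eta\in(0,1)$ and $y_i^\pm=\theta_i^\pm/(2\eta r^i)$. Then~\eqref{eq:sgd} gives
\[
y_0^+-y_0^-=2v,\qquad y_i^\pm=y_{i-1}^\pm+r^{-i}x_i^\pm .
\]
These walks have fixed starting points and independent Gaussian steps, with the same law in both runs. So $y_k^+$ and $y_k^-$ are Gaussians whose means differ by $2v$ and whose common covariance is $s\Sigma$, where $s=\sum_{i=1}^k r^{-2i}$. Each term is at least $1$, so $s\geq k$. By scale invariance and~\eqref{eq:gauss},
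\[
D_\alpha(\theta_k^+\,\|\,\theta_k^-)=D_\alpha(y_k^+\,\|\,y_k^-)=\frac{2\alpha}{s}\,v^\top\Sigma^{-1}v\leq\frac{2\alpha}{k}\,v^\top\Sigma^{-1}v. \qedhere
\]
\end{proof}

The proof loses none of the information in the original calculation. It gives the exact divergence, and the function in Section~\ref{ssec:related} is $f(\eta)=1/(4s)$. Since $s\to k$ as $\eta\to0$, the constant $2$ cannot be improved uniformly in $\eta$. Since $s\geq r^{-2k}$, forgetting is exponentially fast at any fixed learning rate, as is known for strict contractions in general~\cite{balle}.

\subsection{Slow Learning Rate Decay Preserves the Bound}

The proof needs only that no later sample has less weight than the injected example. This also holds for many schedules. Suppose the two runs inject arbitrary examples $v$ and $v'$ with learning rate $\eta_0$, and use rate $\eta_i$ at step $i$, where $\eta_0,\dots,\eta_k\in(0,1/2)$ are fixed. The weight of sample $i$ relative to the injected example is
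\[
w_i=\frac{\eta_i}{\eta_0\prod_{j=1}^i(1-2\eta_j)} .
\]
We prove the following in Appendix~\ref{app:schedule}. It is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:schedule}
For every $k\geq 1$ and $\alpha>0$, these runs satisfy
\[
D_\alpha(\theta_k^+\,\|\,\theta_k^-)=\frac{\alpha}{2s}\,(v-v')^\top\Sigma^{-1}(v-v'),
\qquad s=\sum_{i=1}^k w_i^2 .
\]
If $1/\eta_i\leq1/\eta_{i-1}+2$ for $i=1,\dots,k$, then $s\geq k$, with equality when all these conditions are equalities.
\end{theorem}

The equality case explains the bound in Theorem~\ref{thm:main}. With $\eta_i=1/(2i+4)$, SGD returns the plain average of $\theta_0$, the injected example, and the $k$ samples. So $\frac{2\alpha}{k}v^\top\Sigma^{-1}v$ is exactly what a plain average leaks, and SGD at a constant rate leaks no more because it favors recent samples.

A sudden decay works in the other direction. If $\eta_1=\dots=\eta_k=\eta$, then injecting at rate $10\eta$ instead of $\eta$ divides each of $w_1,\dots,w_k$ by $10$, and multiplies the divergence by $100$. This agrees qualitatively with the ImageNet experiments of~\cite{jagielski}, where examples seen just before a tenfold decay stay vulnerable for longer.

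\section{Conclusion}

In suitable units, SGD for mean estimation keeps the trace of an injected example intact while fresh samples pile up on top of it. Counting those samples proves the forgetting theorem. The same picture accounts for the companion result of~\cite{jagielski} that deterministic training does not forget: if both runs use the same known samples, the walks stay exactly $v-v'$ apart forever.

\textbf{Limitations.} Our proof uses the linear update and the independent Gaussian samples assumed in the theorem. It gives no guarantee for neural networks, and does not replace amplification by iteration for general convex losses.

\begin{thebibliography}{10}

\bibitem{chewi}
J.~M. Altschuler and S.~Chewi.
Shifted composition I: Harnack and reverse transport inequalities.
arXiv:2311.14520, 2023.

\bibitem{talwar}
J.~M. Altschuler and K.~Talwar.
Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling.
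In \emph{COLT}, 2023. arXiv:2210.08448.

\bibitem{balle}
B.~Balle, G.~Barthe, M.~Gaboardi, and J.~Geumlek.
Privacy amplification by mixing and diffusion mechanisms.
In \emph{NeurIPS}, 2019. arXiv:1905.12264.

\bibitem{bok}
J.~Bok, W.~Su, and J.~M. Altschuler.
Shifted interpolation for differential privacy.
In \emph{ICML}, 2024. arXiv:2403.00278.

\bibitem{doob}
J.~L. Doob.
The Brownian movement and stochastic equations.
\emph{Annals of Mathematics}, 43:351--369, 1942.

\bibitem{feldman}
V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta.
Privacy amplification by iteration.
In \emph{FOCS}, 2018. arXiv:1808.06651.

\bibitem{concrete}
R.~L. Graham, D.~E. Knuth, and O.~Patashnik.
\emph{Concrete Mathematics}.
Addison-Wesley, second edition, 1994.

\bibitem{jagielski}
M.~Jagielski, O.~Thakkar, F.~Tram\`er, D.~Ippolito, K.~Lee, N.~Carlini, E.~Wallace, S.~Song, A.~Thakurta, N.~Papernot, and C.~Zhang.
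Measuring forgetting of memorized training examples.
In \emph{ICLR}, 2023. arXiv:2207.00099.

\bibitem{mironov}
I.~Mironov.
R\'enyi differential privacy.
In \emph{IEEE Computer Security Foundations Symposium}, 2017.

\bibitem{vanerven}
T.~van Erven and P.~Harremo\"es.
R\'enyi divergence and Kullback--Leibler divergence.
\emph{IEEE Transactions on Information Theory}, 60(7):3797--3820, 2014.

\end{thebibliography}

\appendix

\section{Standard Facts about R\'enyi Divergence}
\label{app:facts}

We include the usual verifications so that the proof of Theorem~\ref{thm:main} depends on no citation.

\paragraph{Scale Invariance.}
For $c>0$, the densities of $cX$ and $cY$ are $c^{-d}p(z/c)$ and $c^{-d}q(z/c)$. Substituting $z=cu$ in the definition gives $D_\alpha(cX\,\|\,cY)=D_\alpha(X\,\|\,Y)$.

\paragraph{The Gaussian Formula.}
Let $p,q$ be the densities of $\mathcal{N}(a,C)$ and $\mathcal{N}(b,C)$. Write $|z|^2=z^\top C^{-1}z$ and $m=\alpha a+(1-\alpha)b$. Completing the square gives
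\[
\alpha|z-a|^2+(1-\alpha)|z-b|^2=|z-m|^2+\alpha(1-\alpha)|a-b|^2 .
\]
Hence $p^\alpha q^{1-\alpha}$ is the density of $\mathcal{N}(m,C)$ times $\exp\big(\alpha(\alpha-1)|a-b|^2/2\big)$. Integrating proves~\eqref{eq:gauss} for $\alpha\neq1$. For $\alpha=1$, we have $\log(p(z)/q(z))=(a-b)^\top C^{-1}\big(z-\frac{a+b}{2}\big)$, whose mean under $p$ is $|a-b|^2/2$.

\section{Forgetting with Varying Learning Rates}
\label{app:schedule}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
The runs satisfy $\theta_0^+-\theta_0^-=2\eta_0(v-v')$ and $\theta_i^\pm=(1-2\eta_i)\theta_{i-1}^\pm+2\eta_ix_i^\pm$. Let $y_i^\pm$ be $\theta_i^\pm$ divided by the positive constant $2\eta_0\prod_{j=1}^i(1-2\eta_j)$. Then
\[
y_0^+-y_0^-=v-v',\qquad y_i^\pm=y_{i-1}^\pm+w_ix_i^\pm .
\]
So $y_k^\pm$ are Gaussians whose means differ by $v-v'$ and whose common covariance is $s\Sigma$. Scale invariance and~\eqref{eq:gauss} give the stated formula. Finally, $w_0=1$ and
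\[
\frac{w_i}{w_{i-1}}=\frac{1/\eta_{i-1}}{1/\eta_i-2}.
\]
The condition on the learning rates makes each ratio at least $1$, so every $w_i\geq1$ and $s\geq k$. If all the conditions are equalities, then every $w_i=1$ and $s=k$.
\end{proof}

\end{document}
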